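# The Speed Limit of Double-Feedback Optimization Systems: Optimal Rates in Terms of the Loop Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed optimization algorithms are feedback systems with a consensus loop and a local computation loop, each of which is either continuous or sampled. Known complexity lower bounds count rounds, so they say nothing once the loops run continuously. In this work, we determine how fast such systems can find stationary points of smooth non-convex problems. Suppose the local loop has Lipschitz gain $a$, the consensus loop is diffusive with gain $b$ and sampling interval $\tau_g\ge0$, and the network has spectral gap $\gamma$. Up to absolute constants, the optimal worst-case stationarity gap at large time $T$ is $L_f\Delta\,\theta/T$, where $L_f$ is the smoothness constant, $\Delta$ is the initial suboptimality, and
$$\theta=\frac1a+\frac1{\sqrt\gamma}\Big(\tau_g+\frac1a\log\big(1+\sqrt{a/b}\,\big)\Big).$$
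The lower bound covers nonlinear, time-varying controllers with arbitrary memory and continuous access to gradients. The upper bound is attained by gradient tracking with a time-invariant linear compensator. For continuous communication, we also find the optimal rate of non-symmetric passive consensus loops, which can be faster by a factor $\gamma^{-1/4}$.

## 1 Introduction

Consider $N$ agents on a connected graph who jointly solve
$$\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^Nf_i(x),$$
where the smooth, possibly non-convex function $f_i$ is available only to agent $i$. Zhang, Hong and Elia [1] model algorithms for this problem as a linear *global consensus feedback loop* (GCFL) added to a Lipschitz *local computation feedback loop* (LCFL). Sampling the loops at different rates yields decentralized, federated and multi-consensus methods. They obtain an $\mathcal O(1/T)$ rate for gradient tracking, and propose designing faster algorithms by changing the controllers or the sampling pattern. Three lines of work bear on how far this program can go.

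a) In discrete time, reaching $|\nabla f|^2\le\epsilon$ takes $\Omega(L_f\Delta/\epsilon)$ gradient evaluations [2]. On a worst-case network it takes $\Omega(L_f\Delta/(\epsilon\sqrt\gamma))$ communication rounds [3, 4, 5]; see [6, 7] for convex problems. With sampling intervals $\tau_\ell$ and $\tau_g$, these counts correspond to a time of order $(\tau_\ell+\tau_g/\sqrt\gamma)L_f\Delta/\epsilon$. This vanishes for the continuous-time system on which [1] is built.

b) In continuous time, Muehlebach and Jordan [8] bound the asymptotic exponential rate of autonomous single-agent dynamics by linearizing at a non-degenerate minimum. They find that the discrete-time barrier survives only if the speed of the dynamics is restricted. Their local analysis does not address networks or the finite-time search for stationary points.

c) For averaging, smooth iterations without memory need time quadratic in the length of a path [9], while momentum accelerates dynamic average consensus [10]. These results do not quantify what a given local gain can achieve through a given consensus gain.

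Two questions remain. First, does any lower bound hold for the whole class of [1]? A continuous system makes uncountably many gradient queries, influences distant agents instantly, and can amplify faint signals exponentially. Second, what is the best use of the two gains?

### 1.1 Contribution of This Work

We answer both questions up to absolute constants.

**1)** We prove the lower bound $\Omega(L_f\Delta\theta/T)$ for all five sampling patterns of [1] and for continuous time. There is no linear-span assumption and no bound on the dimension of the controller state. To our knowledge, this is the first oracle lower bound for continuous-time decentralized non-convex optimization.

**2)** We construct a system that attains the bound on every graph, using the ordinary consensus controller $I-W$. Thus a strong consensus loop helps only through the geometric mean $\sqrt{ab}$, while a weak continuous one costs only a factor $\log(a/b)$.

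**3)** We identify when sampling must slow a system down, and when a non-symmetric consensus loop achieves something that no local controller can imitate.

Several ingredients come from earlier work. The hard function is a variant of the randomly rotated chain of [2], split between distant agents as in [3, 6, 7]. Comparing runs on truncated objectives is a hybrid argument, used for quantum queries in [11]. Our propagation estimate uses Davies' exponential weights [12], and its iteration resembles the Lieb–Robinson bound [13]. The new step is to show that Lipschitz continuity alone makes the differences between successive runs obey a *linear* cascade. The matching system combines gradient tracking [14, 1] and momentum with a local amplifier for the consensus signal.

**Notations, Assumptions.** We write $|\cdot|$ for the Euclidean and operator norms. For a stacked vector $x=(x_1,\dots,x_N)$, let $\bar x$ be the average of its blocks, $Rx=(\bar x,\dots,\bar x)$, and $\tilde x=(I-R)x$. Kronecker products with identities are omitted. The symbols $\mathcal O$ and $\asymp$ hide absolute constants only.

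**A1 (Network).** The matrix $\mathcal L=I-W$ is a Laplacian of the connected graph with positive edge weights. Its nonzero eigenvalues lie in $[\gamma,1]$.

**A2 (Functions).** Each $f_i$ lies in the class $\mathcal F$ of coercive functions on $\mathbb R^d$ with $L_f$-Lipschitz gradient and $f_i(0)-\inf f_i\le\Delta$.

We put $r:=\sqrt{\Delta/L_f}$. By A2, $|\nabla f_i(0)|\le\sqrt2\,L_fr$.

## 2 Double-Feedback Systems

### 2.1 System Description

Agent $i$ has a state $s_i$ of any finite dimension. It contains the decision variable $x_i$, with $x_i(0)=0$. Let $t_g=\tau_g\lfloor t/\tau_g\rfloor$, with $t_g=t$ if $\tau_g=0$, and define $t_\ell$ from $\tau_\ell$ in the same way. The dynamics are
$$\dot s(t)=-\eta_g(t)\,\mathbf W s(t_g)-G(t,s(t_\ell)),\tag{1}$$
where $G$ stacks the local controllers $G_i(t,s_i;f_i)$. In the notation of [1], $\mathbf W$ is $W_A$ padded with zeros on the purely local states, and $G=\eta_\ell G_\ell$. We call the system *admissible* if the following conditions hold.

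**C1 (Consensus gain).** We have $0\le\eta_g(t)\le b$ and $|\mathbf W|\le1$. The block $\mathbf W_{ij}$ vanishes unless $i$ and $j$ are equal or adjacent. Neither $\eta_g$ nor $\mathbf W$ depends on the $f_i$.

**C2 (Local gain).** For every $t$ and $f_i\in\mathcal F$, the map $G_i(t,\cdot\,;f_i)$ is $a$-Lipschitz.

**C3 (Oracle access).** The initial state $s_i(0)$, and each single value $G_i(t,s_i;f_i)$, is computed deterministically from at most $M$ adaptive evaluations of $(f_i,\nabla f_i)$ at arbitrary points. All maps are Borel. For some $B\ge1$ and all $f_i\in\mathcal F$,
$$|s_i(0)|\le Br,\qquad|G_i(t,0;f_i)|\le aBr.$$

**C4 (Sampling).** We have $a\tau_\ell\le1/2$ and $b\tau_g\le1/2$.

Conditions C1 and C2 correspond to properties P2 and P3 of [1], with $a=L\sup\eta_\ell$. Condition C4 is the restriction imposed in [1] when both loops are sampled. We do not impose the descent properties P4 and P5.

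The GCFL is *passive* if $\langle s,\mathbf Ws\rangle\ge0$ for all $s$, which is implied by property P1 of [1]. It is *diffusive* if $\mathbf W$ is also symmetric. The standard example is $W_A=I-W$, which satisfies P1 with $C_g=\gamma$.

### 2.2 Optimal Convergence Rates

Throughout, $a,b>0$ and $\tau_\ell,\tau_g\ge0$ satisfy C4, and
$$\theta:=\frac1a+\frac1{\sqrt\gamma}\Big(\tau_g+\frac1a\log\big(1+\sqrt{a/b}\,\big)\Big).$$

**Theorem 1 (Lower bound).** *There is an absolute constant $c_0>0$ such that, for each $\gamma\in(0,1]$, some path graph satisfying A1 has the following property. Fix $a,b,\tau_\ell,\tau_g,M,B,T$, and let $d$ be large enough in terms of these and $\gamma$. Consider any admissible system whose GCFL is diffusive, or any admissible system at all if $b\le a$. Then there are $f_1,\dots,f_N\in\mathcal F$ such that*
$$\min_{0\le t\le T}|\nabla f(\bar x(t))|^2\ \ge\ c_0\,L_f\Delta\,\frac{\theta}{T+\theta+a^{-1}\log B}.$$

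**Theorem 2 (Matching system).** *For every network satisfying A1, there is a time-invariant admissible system with $W_A=I-W$ and $M=B=1$ such that, under A2,*
$$\int_0^\infty\Big(|\nabla f(\bar x(t))|^2+\frac{L_f^2}{N}|\tilde x(t)|^2\Big)\mathrm dt=\mathcal O(L_f\Delta\,\theta).\tag{2}$$
*Each agent stores $\mathcal O(\log(2+a/b))$ vectors in $\mathbb R^d$.*

The integrand in (2) is the stationarity gap of [1], with the consensus error weighted to have the units of a squared gradient. Its minimum over $[0,T]$ is $\mathcal O(L_f\Delta\theta/T)$. The two theorems therefore match whenever $T\ge\theta+a^{-1}\log B$.

Symmetry cannot be dropped from Theorem 1 when $b\gg a$. The next result gives its exact effect.

**Theorem 3 (Passive loops).** *Let $\tau_g=0$ and*
$$\theta':=\frac1a+\frac{\log(1+a/b)}{a\sqrt\gamma}.$$
*With $\theta'$ in place of $\theta$, Theorem 1 holds for every passive GCFL. Conversely, on every network satisfying A1, some time-invariant admissible system with a passive GCFL and $M=B=1$ satisfies (2) with $\theta'$.*

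## 3 The Lower Bound

### 3.1 Propagation of Perturbations

We first bound how quickly a perturbation can spread through (1). Set
$$\kappa:=\max\{\operatorname{arcosh}(1+a/b),\ a\tau_g\}$$
in the setting of Theorem 1, and $\kappa:=\operatorname{arsinh}(a/b)$ in that of Theorem 3. For a nonempty set $S$ of agents, let $\Omega_S$ multiply block $i$ by $\mathrm e^{\kappa\operatorname{dist}(i,S)}$.

**Lemma 1.** *There is a nondecreasing function $\Gamma$, with $\mathrm e^{at}\le\Gamma(t)\le\mathrm e^{7at+4\kappa}$, for which the following holds. If*
$$\dot\delta(t)=-\eta_g(t)\mathbf W\delta(t_g)+e(t)+\phi(t),\qquad|e_i(t)|\le a|\delta_i(t_\ell)|\ \text{ for all }i,$$
*then, for every nonempty $S$,*
$$\frac1{\Gamma(t)}\max_{t'\le t}|\Omega_S\delta(t')|\le|\Omega_S\delta(0)|+\int_0^t\frac{|\Omega_S\phi(t')|}{\Gamma(t')}\,\mathrm dt'.$$

The proof is in Appendix A. Informally, a perturbation needs time of order $\kappa/a$ to cross an edge. For a diffusive loop with $b\gg a$, this is a speed of order $\sqrt{ab}$, as for a Fisher–KPP front.

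### 3.2 The Hard Instance

If $\gamma\le1/9$, take the path on $N=3m$ vertices with $m=\lfloor1/(3\sqrt\gamma)\rfloor$, and give each edge weight $1/4$. Its nonzero Laplacian eigenvalues lie between $\sin^2(\pi/2N)\ge N^{-2}\ge\gamma$ and $1$. If $\gamma>1/9$, take $N=2$, $m=1$ and $W=R$.

Let $S_k$ consist of the first $m$ agents for odd $k$, and of the last $m$ agents for even $k$. In both cases $m/N\ge1/3$, and
$$D:=\operatorname{dist}(S_1,S_2)\ge\max\{1,\ 1/(3\sqrt\gamma)\}.$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Put
$$\Phi(q)=\pi/2+\arctan q,\qquad\Upsilon(p,q)=\Psi(-p)\Phi(-q)-\Psi(p)\Phi(q).$$
The function $\Upsilon$ and its first two derivatives are bounded, and

- $\Upsilon$ and $\nabla\Upsilon$ vanish when $|p|\le1/2$;
- $\partial_p\Upsilon\le0$ everywhere;
- $\partial_q\Upsilon\le-1/2$ when $|p|\ge1\ge|q|$.

Choose the parameters
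$$n=20+\Big\lceil\frac{2(13aT+\log B)}{1+\kappa D}\Big\rceil,\qquad\sigma=\frac r{\sqrt n},\qquad\rho=2B\sqrt n\,\mathrm e^{7aT+4\kappa}.$$
Let $u_1,\dots,u_n$ be a uniformly random orthonormal family in $\mathbb R^d$. For $\xi\in\mathbb R^d$, write $\xi_j=\langle u_j,\xi\rangle$ and $\xi_0=1$. For $0\le k\le n$, define the truncated functions
$$F_i^k(\xi)=\Big(1-\Psi\Big(\frac{|\xi|}{2\rho}\Big)\Big)\sum_{1\le j\le k:\ i\in S_j}\Upsilon(\xi_{j-1},\xi_j)+\frac12(|\xi|-\rho)_+^2.$$

The terms held by one agent involve disjoint pairs of coordinates. Their sum therefore has value $\mathcal O(n)$, gradient $\mathcal O(\sqrt n)$ and Hessian $\mathcal O(1)$. The cutoff has gradient $\mathcal O(1/\rho)$ and Hessian $\mathcal O(1/\rho^2)$, with $\rho\ge\sqrt n$. The last term is coercive and has a $1$-Lipschitz gradient. Hence, for an absolute constant $C_1$, the gradient of $F_i^k$ is $C_1$-Lipschitz and $F_i^k(0)-\inf F_i^k\le C_1n$. It follows that
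$$f_i^k(x):=\frac{L_f\sigma^2}{C_1}F_i^k(x/\sigma)\in\mathcal F.$$

The hard instance is $f_i=f_i^n$. It satisfies
$$|\xi|\le\rho,\quad|\xi_n|<1\quad\Longrightarrow\quad|\nabla f(\sigma\xi)|^2\ge\frac{L_f\Delta}{36C_1^2\,n}.\tag{3}$$
Indeed, on this ball the average of the $F_i^n$ is $\frac mN\sum_{j\le n}\Upsilon(\xi_{j-1},\xi_j)$. At the first index $j$ with $|\xi_j|<1$, its derivative along $u_j$ is at most $-1/6$.

### 3.3 Proof of Theorem 1 and of the Lower Bound in Theorem 3

Let $s^k$ solve (1) for the functions $(f_i^k)_i$. It depends only on $u_1,\dots,u_k$. Below, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly over $t\le T$ and over the systems considered.

**Step 1 (A priori bound).** Apply Lemma 1 to $s^k$, with $S$ the set of all agents and $\phi=-G(t,0)$. By C3,
$$|s^k(t)|\le2\sqrt N\,Br\,\Gamma(t).\tag{4}$$
In particular, $|\bar x^k(t)|\le\sigma\rho$ on $[0,T]$. Moreover, $\dot s^k$ and all controller values at these states are bounded independently of $d$.

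**Step 2 (The run $s^{k-2}$ does not see the $k$th term).** For $k\ge2$, set
$$E_i^k(t,s):=G_i(t,s_i;f_i^k)-G_i(t,s_i;f_i^{k-1}),\qquad\delta^k:=s^k-s^{k-1}.$$
Both $E_i^k$ and $\delta_i^k(0)$ vanish for $i\notin S_k$. We claim that
$$\mathbb E\,|E^k(t,s^{k-2}(t_\ell))|=o(1),\qquad\mathbb E\,|\delta^k(0)|=o(1).\tag{5}$$

Fix $t$ and $i\in S_k$. Since $i\notin S_{k-1}$, we have $f_i^{k-1}=f_i^{k-2}$. The queries made in computing $G_i(t,s_i^{k-2}(t_\ell);f_i^{k-1})$ therefore depend only on $u_1,\dots,u_{k-2}$. A query at $\sigma\xi$ has the same answer for $f_i^k$ unless $|\xi|<2\rho$ and $|\langle u_{k-1},\xi\rangle|>1/2$.

Given $u_1,\dots,u_{k-2}$, the vector $u_{k-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality, the exceptional event has probability at most $16\rho^2/(d-n)$ per query. If it occurs for no query, the two computations agree step by step. Thus $E^k(t,s^{k-2}(t_\ell))$ is nonzero with probability at most $16NM\rho^2/(d-n)$, and it is always bounded by Step 1. The same reasoning applies to the initial state, which proves (5).

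**Step 3 (A linear cascade).** Subtracting the equations for $s^k$ and $s^{k-1}$ shows that $\delta^k$ satisfies the hypothesis of Lemma 1, with
$$e_i(t)=G_i(t,s_i^{k-1}(t_\ell);f_i^k)-G_i(t,s_i^k(t_\ell);f_i^k),\qquad\phi(t)=-E^k(t,s^{k-1}(t_\ell)).$$
The forcing $\phi$ is supported on $S_k$, where $\Omega_{S_k}$ is the identity. Each $E_i^k$ is $2a$-Lipschitz in $s_i$, so
$$|\Omega_{S_k}\phi(t)|\le2a\,\big|(\delta_i^{k-1}(t_\ell))_{i\in S_k}\big|+|E^k(t,s^{k-2}(t_\ell))|,\tag{6}$$
where $\delta^1:=s^1-s^0$. For $k\ge2$, define
$$m_k(t):=\Gamma(t)^{-1}\,\mathbb E\max_{t'\le t}|\Omega_{S_k}\delta^k(t')|,$$
and define $m_1$ in the same way without the weight. By (4), $m_1\le4\sqrt NBr$.

On $S_k$, the weight $\Omega_{S_{k-1}}$ is at least $\mathrm e^{\kappa D}$. Lemma 1, (5), (6) and Fubini's theorem give
$$m_2(t)\le2a\int_0^tm_1+o(1),\qquad m_k(t)\le2a\,\mathrm e^{-\kappa D}\int_0^tm_{k-1}+o(1)\quad(k\ge3).$$
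Note that no union bound over the continuum of query times is needed. By induction,
$$m_n(T)\le4\sqrt NBr\,\mathrm e^{-\kappa D(n-2)}\frac{(2aT)^{n-1}}{(n-1)!}+o(1).$$

**Step 4 (Conclusion).** We have $\Omega_{S_n}\succeq I$, $D\ge1$ and $(2aT)^j/j!\le\mathrm e^{6aT-j}$. Therefore
$$\begin{aligned}\frac1\sigma\,\mathbb E\max_{t\le T}|\bar x^n(t)-\bar x^{n-1}(t)|&\le4B\sqrt n\,\mathrm e^{13aT-(1+\kappa D)(n-6)}+o(1)\\&\le4\sqrt n\,\mathrm e^{6-n/2}+o(1)\le\tfrac12+o(1),\end{aligned}$$
where the second line uses the choice of $n\ge20$.

The path $\bar x^{n-1}$ starts at $0$, has bounded speed, and depends only on $u_1,\dots,u_{n-1}$. Hence
$$\mathbb E\max_{t\le T}|\langle u_n,\bar x^{n-1}(t)\rangle|\le\int_0^T\mathbb E\,|\langle u_n,\dot{\bar x}^{n-1}(t)\rangle|\,\mathrm dt=o(1).$$
For large $d$, some realization thus has $|\langle u_n,\bar x^n(t)\rangle|<\sigma$ throughout $[0,T]$. For that realization, (3) applies at every $t\le T$.

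Finally, $\operatorname{arcosh}(1+z)\ge\log(1+\sqrt z)$ gives $(1+\kappa D)/a\ge\theta/6$. Consequently $n\le156\,(T+\theta+a^{-1}\log B)/\theta$, and (3) proves Theorem 1. For Theorem 3, use $\operatorname{arsinh}z\ge\log(1+z)$ instead. ∎

## 4 A Matching System

Write $\hat u(t):=u(t_\ell)$, and let $\|\cdot\|$ be the norm of $L^2([0,T])$ for an arbitrary $T$. The proofs of the two lemmas in this section are in Appendix B.

### 4.1 Reduction to Average Tracking

**Definition 1.** An *$\omega$-tracker* is a causal linear system that maps a stacked input $\phi$ to a stacked output $y=\mathcal T[\phi]$ with $y(0)=0$, such that for all $T$,
$$\dot{\bar y}=\bar\phi,\qquad\max\{\|\tilde y\|,\|\hat{\tilde y}\|\}\le13\|\phi\|/\omega.$$

Two copies of a tracker give a gradient tracking system. With $g_i=\nabla f_i(x_i)/L_f$, $\psi(0)=0$ and $c=\omega/1600$, it reads
$$\dot\psi=\omega(\hat g-\hat\psi),\qquad v=\mathcal T[\dot\psi],\qquad x=\mathcal T[-c\hat v].\tag{7}$$

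**Lemma 2.** *If $\mathcal T$ is an $\omega$-tracker and $\omega\tau_\ell\le1$, then the integral in (2) for system (7) is $\mathcal O(L_f\Delta/\omega)$.*

It remains to build a tracker with $1/\omega=\mathcal O(\theta)$ within the available gains.

### 4.2 The Compensated Consensus Loop

Set
$$\alpha=\frac a5,\qquad\Lambda=1+\frac\alpha b,\qquad J=\lceil\log_2\Lambda\rceil,\qquad h=400\Big(\tau_g+\frac J\alpha\Big),$$
$$\mu(\lambda)=\frac{(\alpha+b)\lambda}{\alpha+b\lambda},\qquad\nu=\sqrt{\mu(\gamma)},\qquad\omega=\frac\nu h.$$
The tracker has a communicated state $y$ and local states $p,w,q_1,\dots,q_J$, all initially zero. With $q_0:=p-y$, its dynamics are
$$\begin{aligned}h\dot p&=h\phi+\hat w-\hat q_J,&\qquad\dot y&=-b\mathcal Ly(t_g)+\dot p+\alpha\hat q_0,\\h\dot w&=-\nu\hat w-\hat q_J,&\dot q_j&=\alpha\big(\Lambda^{1/J}\hat q_{j-1}-\hat q_j\big),\quad1\le j\le J.\end{aligned}\tag{8}$$
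Each agent steers $y_i$ toward a private reference $p_i$, so the residual $q_0$ measures the pull of its neighbors. A chain of $J$ stages, each of gain at most $2$, amplifies this residual. The pair $(p,w)$ then performs averaging with momentum.

**Lemma 3.** *Under A1 and C4, system (8) is an $\omega$-tracker.*

**Proof of Theorem 2.** Use (8) in (7). The only nonlocal terms are $-b\mathcal Lx(t_g)$ and $-b\mathcal Lv(t_g)$, so C1 holds with $W_A=I-W$.

The local terms are linear in the $2J+7$ stored vectors and in $g_i$, which is $1$-Lipschitz in $x_i$. We have $\Lambda^{1/J}\le2$ and $c\le\omega\le1/h\le\alpha/400$. The matrix of blockwise Lipschitz constants therefore has all row and column sums at most $5\alpha=a$, which gives C2. The initial state is zero, and $|G_i(t,0;f_i)|\le\sqrt6\,\omega r\le ar$. This gives C3 with $M=B=1$.

By Lemmas 2 and 3, it suffices to show that $h/\nu=\mathcal O(\theta)$.

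- If $b\ge a$, then $J=1$, $h=\mathcal O(1/a)$ and $1/\nu\le1+\sqrt{a/(b\gamma)}$. Also $\sqrt{a/b}=\mathcal O(\log(1+\sqrt{a/b}))$.
- If $b<a$, then $J=\mathcal O(\log(1+\sqrt{a/b}))$ and $\nu\ge\sqrt\gamma$.

The required estimate follows in both cases. ∎

This system has properties P1–P3 of [1]. Its analysis does not use P4 or P5, and we do not claim that they hold.

### 4.3 A Passive Consensus Loop

**Proof of the upper bound in Theorem 3.** If $b\le a$, then $\theta\le\theta'$ and Theorem 2 applies. Suppose $b>a$. Write $\mathcal L=\mathcal B^\top\mathcal B$, where $\mathcal B$ is the weighted incidence matrix, and set
$$\nu=\sqrt\gamma,\qquad\omega=\tfrac12\min\{a,b\sqrt\gamma\},\qquad h=\nu/\omega.$$
Then $1/\omega=\mathcal O(\theta')$ and $\omega\tau_\ell\le1/4$. Store one vector for each edge at one of its endpoints, collect these vectors in $z$, and run from zero
$$h\dot y=h\phi-\mathcal Ly+\mathcal B^\top z,\qquad h\dot z=-\mathcal By-\nu z.$$
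All terms except $\phi$ belong to a GCFL with
$$\eta_g=\frac2h\le b,\qquad W_A=\frac12\begin{bmatrix}\mathcal L&-\mathcal B^\top\\\mathcal B&\nu I\end{bmatrix}.$$
This loop is passive and satisfies C1. The local terms of (7) have Lipschitz constant at most $2\omega\le a$, and they satisfy C3 with $M=B=1$.

Clearly $\dot{\bar y}=\bar\phi$. On an eigenspace of $\mathcal L$ with eigenvalue $\lambda\ge\gamma$, the pair $(p,w)=(y,\mathcal B^\top z)$ solves (12) of Appendix B with $\mu=\lambda$, $k_1=h\phi$ and $k_2=0$. By (13),
$$|y(t)|\le\frac2{\sqrt3}\,\mathcal I(t),\qquad\mathcal I(t):=\int_0^t\mathrm e^{-\omega(t-t')/2}|\phi(t')|\,\mathrm dt'.$$
Since $\|\mathcal I\|\le2\|\phi\|/\omega$ and $\mathcal I(t_\ell)\le\mathrm e^{1/8}\mathcal I(t)$, this system is an $\omega$-tracker. Lemma 2 finishes the proof. ∎

## 5 Application of the Results

For diffusive loops, the optimal time constant has three regimes.

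| Gains | Order of $\theta$ | Limiting effect |
|---|---|---|
| $b\ge a/\gamma$ | $1/a$ | local computation |
| $a\le b\le a/\gamma$ | $1/\sqrt{ab\gamma}$ | front propagation |
| $b\le a$ | $\big(\tau_g+a^{-1}\log(1+a/b)\big)/\sqrt\gamma$ | sampling and amplification at each hop |

**The limit of controller design.** For gains of order one, the coefficients computed for gradient tracking in [1] give the rate $\mathcal O(1/(\gamma^2T))$. An accelerated consensus loop is proposed there in order to reach $\mathcal O(1/(\sqrt\gamma\,T))$. By Theorem 1, no admissible choice of controllers or sampling pattern improves on the latter rate. By Theorem 2, it can be reached without changing the consensus loop.

**The cost of discretization.** Within C4, sampling the LCFL costs only a constant factor. The same holds for the GCFL exactly when $a\tau_g=\mathcal O(\log(2+a/b))$. Consider the federated pattern $\tau_\ell=1/(2a)$, $\tau_g=1/(2b)$, which has $Q=a/b\ge2$ local steps per round. Here $\theta\asymp Q/(a\sqrt\gamma)$, whereas continuous communication with the same gains gives $\theta\asymp\log Q/(a\sqrt\gamma)$. No redesign of the sampled system avoids this factor $Q/\log Q$.

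**When the consensus loop should be accelerated.** Take $b=a/\sqrt\gamma$. Then $\theta\asymp\gamma^{-1/4}/a$, while $\theta'\asymp1/a$. A continuous non-symmetric loop thus gains a factor $\gamma^{-1/4}$ that no local memory or nonlinearity can recover. At these gains, C4 gives $\tau_\ell+\tau_g/\sqrt\gamma\le1/a$. For diffusive loops, Theorem 1 therefore exceeds the round-counting bounds by an unbounded factor even when both loops are sampled as slowly as C4 allows.

## 6 Conclusion

We have determined the optimal rate of double-feedback systems in terms of their gains, their sampling intervals and the spectral gap. The lower bound concerns deterministic controllers and worst-case graphs, and our proof needs a dimension exponential in $aT$. The upper bound assumes exact signals, and its amplifier would also amplify channel noise. The corresponding limits in low dimension and under noise are not settled here.

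## Appendix A: Proof of Lemma 1

Group the agents by their distance from $S$. By C1, $\mathbf W=\mathbf W_0+\mathbf W_++\mathbf W_-$, where the three parts preserve this distance, raise it by one, and lower it by one. Within each part, the blocks have mutually orthogonal domains and ranges, so each part has norm at most $1$. Moreover,
$$\mathbf W_\kappa:=\Omega_S\mathbf W\Omega_S^{-1}=\mathbf W_0+\mathrm e^\kappa\mathbf W_++\mathrm e^{-\kappa}\mathbf W_-,\qquad|\mathbf W_\kappa-\mathbf W|\le2\sinh\kappa.$$

**Step 1 (One consensus step).** Put $\chi=\cosh\kappa-1$. In the setting of Theorem 1, we claim that
$$|I-\beta\mathbf W_\kappa|\le1+\beta\varpi\qquad(0\le\beta\le1/2),\tag{9}$$
where $\varpi=6\chi$ for a diffusive loop, and $\varpi=3+2\chi$ otherwise. The second case is the triangle inequality.

In the first case, $\mathbf W_-=\mathbf W_+^\top$ and $0\preceq\mathbf W\preceq I$. For a unit vector $u$, this gives
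$$\langle u,\mathbf W_\kappa u\rangle\ge\langle u,\mathbf Wu\rangle-2\chi,\qquad|\mathbf W_\kappa u|^2\le2\langle u,\mathbf Wu\rangle+8(\chi^2+2\chi).$$
Hence $|(I-\beta\mathbf W_\kappa)u|^2\le1+4\beta\chi+8\beta^2(\chi^2+2\chi)\le(1+6\beta\chi)^2$, which proves (9).

Inequality (9) implies $\langle u,\mathbf W_\kappa u\rangle\ge-\varpi|u|^2$. In the setting of Theorem 3, this last bound holds with $\varpi=2\sinh\kappa=2a/b$, by passivity.

**Step 2 (Gronwall's inequality).** Let $U(t)=\max_{t'\le t}|\Omega_S\delta(t')|$, so that $|\Omega_Se(t)|\le aU(t)$. We take $\Gamma(t)=\mathrm e^{at}\Pi(t)$, with $\Pi$ defined below.

If $\tau_g=0$, Step 1 gives
$$U(t)\le U(0)+\int_0^t\big((a+b\varpi)U+|\Omega_S\phi|\big).$$
The desired inequality follows with $\Pi(t)=\mathrm e^{b\varpi t}$.

If $\tau_g>0$, let $t_j=j\tau_g$. Put $\Pi(0)=1$ and $\Pi(t)=(1+b\varpi(t-t_j))\Pi(t_j)$ on $[t_j,t_{j+1}]$. On this interval, (9) applies with $\beta=\int_{t_j}^t\eta_g$ and yields
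$$U(t)\le\frac{\Pi(t)}{\Pi(t_j)}U(t_j)+\int_{t_j}^t\big(aU+|\Omega_S\phi|\big).$$
Since $\Pi$ is nondecreasing, Gronwall's inequality gives
$$\frac{U(t)}{\Gamma(t)}\le\frac{U(t_j)}{\Gamma(t_j)}+\int_{t_j}^t\frac{|\Omega_S\phi|}{\Gamma}.$$
Summing over the intervals gives the desired inequality.

**Step 3 (Size of $\Gamma$).** If $\kappa=\operatorname{arcosh}(1+a/b)$, or in the setting of Theorem 3, then $b\varpi\le6a$. Here we use $b\le a$ when $\varpi=3+2\chi$. Thus $\Pi(t)\le\mathrm e^{6at}$.

Otherwise $\kappa=a\tau_g$. Each factor of $\Pi$ is then at most $\max\{1+3\chi,\ 1+3\kappa+\chi\}\le\mathrm e^{4\kappa}$. There are at most $t/\tau_g+1$ factors, so $\Pi(t)\le\mathrm e^{4at+4\kappa}$. ∎

## Appendix B: Proofs of Section 4

### B.1 Sampling and Filtering

For absolutely continuous $u$, the Cauchy–Schwarz inequality on each sampling interval gives
$$\|u-\hat u\|\le\tau_\ell\|\dot u\|,\qquad\|u-u(t_g)\|\le\tau_g\|\dot u\|.$$
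For any $\alpha>0$ with $\alpha\tau_\ell\le1$, let $H_\alpha u$ be the solution $z$ of $\dot z=\alpha(\hat u-\hat z)$ with $z(0)=0$. Then
$$\|\hat z\|\le\|\hat u\|,\qquad\|\dot z\|\le\|\dot u\|+\sqrt\alpha\,|u(0)|.\tag{10}$$

To see this, suppose $\tau=\tau_\ell>0$, and let $K=\lfloor T/\tau\rfloor$. The samples $z_j$, $u_j$ and $e_j=u_j-z_j$ satisfy
$$z_{j+1}=(1-\alpha\tau)z_j+\alpha\tau u_j,\qquad e_{j+1}=(1-\alpha\tau)e_j+(u_{j+1}-u_j).$$
Also $\sum_{j<K}|u_{j+1}-u_j|^2\le\tau\|\dot u\|^2$. Young's convolution inequality therefore gives
$$\sum_{j\le K}|z_j|^2\le\sum_{j<K}|u_j|^2,\qquad\Big(\sum_{j\le K}|e_j|^2\Big)^{1/2}\le\frac{|u(0)|}{\sqrt{\alpha\tau}}+\frac{\sqrt\tau\,\|\dot u\|}{\alpha\tau}.$$
Since $\dot z=\alpha e_j$ on the $j$th interval, (10) follows. For $\tau_\ell=0$, use the kernel $\alpha\mathrm e^{-\alpha t}$ in the same way.

### B.2 Proof of Lemma 2

Let $g_i^\circ=\nabla f_i(\bar x)/L_f$, and define
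$$V=\|\hat v\|,\qquad P=\|Rg^\circ\|,\qquad E=\|\hat v-Rg^\circ\|,\qquad Z=r\sqrt{2N/\omega}.$$
By A2 and Definition 1,
$$\|\dot g^\circ\|\le cV,\qquad|g^\circ(0)|\le\sqrt\omega\,Z,\qquad\|\hat g-\hat g^\circ\|\le\|\hat{\tilde x}\|\le13cV/\omega.$$
Split $\psi=H_\omega g^\circ+H_\omega(g-g^\circ)$. Apply the second bound of (10) to the first summand, and the first bound to the second summand. This gives
$$\|\dot\psi\|\le cV+\omega Z+2\omega\|\hat g-\hat g^\circ\|\le27cV+\omega Z.$$

Since $Rv=R\psi$ and $\hat\psi=\hat g-\dot\psi/\omega$, we have
$$\hat v-Rg^\circ=\hat{\tilde v}-R\dot\psi/\omega+R(\hat g-\hat g^\circ)+R(\hat g^\circ-g^\circ).$$
Therefore
$$E\le14\|\dot\psi\|/\omega+13cV/\omega+\tau_\ell cV\le392\,cV/\omega+14Z\le V/4+14Z.$$
As $V\le P+E$, it follows that $E\le P/3+19Z$.

Next, $\frac{\mathrm d}{\mathrm dt}f(\bar x)=-\frac{cL_f}N\langle Rg^\circ,\hat v\rangle$ and $f(0)-\inf f\le\Delta$. Integration gives
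$$\tfrac23P^2-19PZ\le P^2-PE\le\frac{N\Delta}{cL_f}=800Z^2.$$
Hence $P\le52Z$, $V\le89Z$ and $\|\tilde x\|\le13cV/\omega\le Z$. The integral in (2) over $[0,T]$ equals $\frac{L_f^2}N(P^2+\|\tilde x\|^2)$, which is $\mathcal O(L_f\Delta/\omega)$ uniformly in $T$. ∎

### B.3 Proof of Lemma 3

System (8) decouples along the orthogonal eigenspaces of $\mathcal L$. On the eigenspace with eigenvalue $\lambda$, put $\beta=b\lambda$. Then
$$\dot q_0=\beta\,(p-q_0)(t_g)-\alpha\hat q_0.$$
For $\lambda=0$, all the $q_j$ and $w$ stay zero, so $\dot y=\phi$. This proves $\dot{\bar y}=\bar\phi$.

Now fix $\lambda\in[\gamma,1]$, and write
$$\mu=\mu(\lambda)\in[\nu^2,1],\qquad\mu'=\frac\beta{\alpha+\beta}=\frac\mu\Lambda,\qquad\varepsilon=\frac1{52}.$$

**Step 1 (The amplifier outputs approximately $\mu p$).** The error $e=q_0-\mu'p$ satisfies $e(0)=0$ and
$$\dot e+(\alpha+\beta)e=\beta(e-e(t_g))+\alpha(e-\hat e)+\mu'\big[\alpha(p(t_g)-\hat p)-\dot p\big].$$
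Let $U$ be the $L^2$ norm of the left side. Expanding the square shows that $U\ge\max\{\|\dot e\|,\alpha\|e\|\}$. By C4, $\beta\tau_g\le1/2$ and $\alpha\tau_\ell\le1/10$, so
$$U\le\tfrac35U+\mu'\big(\tfrac{11}{10}+\alpha\tau_g\big)\|\dot p\|.$$
Using $\|\hat e\|\le\|e\|+\tau_\ell\|\dot e\|$, we obtain
$$\max\{\|e\|,\|\hat e\|\}\le4\mu'(\tau_g+1/\alpha)\|\dot p\|.\tag{11}$$

By linearity, $q_J=\mu H_\alpha^Jp+\Lambda H_\alpha^Je$. Telescoping gives
$$\hat p-\widehat{H_\alpha^Jp}=\frac1\alpha\sum_{j=1}^J\frac{\mathrm d}{\mathrm dt}H_\alpha^jp,$$
whose norm is at most $J\|\dot p\|/\alpha$ by (10). Set $e_1=\hat q_J-\mu p$ and $e_2=\hat w-w$. By (10), (11) and the choice of $h$,
$$\|e_1\|\le\mu\Big(\frac{J+4}\alpha+\tau_\ell+4\tau_g\Big)\|\dot p\|\le\varepsilon\mu h\|\dot p\|,\qquad\|e_2\|\le\varepsilon h\|\dot w\|.$$

**Step 2 (A damped oscillator).** With $k_1=h\phi+e_2-e_1$ and $k_2=-\nu e_2-e_1$, we have
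$$h\dot p=-\mu p+w+k_1,\qquad h\dot w=-\mu p-\nu w+k_2.\tag{12}$$
Let $\varsigma=(\nu-\mu)/2$ and $\vartheta=\sqrt{\mu-\varsigma^2}$. Since $\mu,\nu\in(0,\sqrt\mu\,]$, we have $|\varsigma|\le\sqrt\mu/2$ and $\vartheta\ge\sqrt{3\mu}/2$. Substitution shows that $\zeta=\vartheta p+\mathrm i(w+\varsigma p)$ solves
$$h\dot\zeta=-\Big(\frac{\mu+\nu}2+\mathrm i\vartheta\Big)\zeta+(\vartheta+\mathrm i\varsigma)k_1+\mathrm ik_2,\qquad|\vartheta+\mathrm i\varsigma|=\sqrt\mu.\tag{13}$$
Put $X=\sqrt\mu\|p\|+\|w\|$ and $Y=\sqrt\mu\|k_1\|+\|k_2\|$. Then $X\le3\|\zeta\|$, and Young's inequality applied to (13) gives
$$(\mu+\nu)X\le6Y.$$

**Step 3 (Closing the loop).** By (12), $h\|\dot p\|\le X+\|k_1\|$ and $h\|\dot w\|\le\sqrt\mu X+\|k_2\|$. Combining these bounds with Steps 1 and 2,
$$\begin{aligned}Y&\le\sqrt\mu\,h\|\phi\|+2\sqrt\mu\|e_2\|+2\|e_1\|\\&\le\sqrt\mu\,h\|\phi\|+4\varepsilon\mu X+2\varepsilon Y\le\sqrt\mu\,h\|\phi\|+26\varepsilon Y.\end{aligned}$$
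Thus $Y\le2\sqrt\mu\,h\|\phi\|$ and $X\le12\sqrt\mu\|\phi\|/\omega$. In particular,
$$\|p\|\le12\|\phi\|/\omega,\qquad h\|\dot p\|\le14\|\phi\|/\omega.$$
Finally, $y=(1-\mu')p-e$, so (11) gives
$$\max\{\|y\|,\|\hat y\|\}\le\|p\|+2\varepsilon h\|\dot p\|\le13\|\phi\|/\omega.$$
Summing the squares over the nonzero eigenvalues completes the proof. ∎

## References

[1] X. Zhang, M. Hong, and N. Elia, "Understanding a class of decentralized and federated optimization algorithms: A multi-rate feedback control perspective," arXiv:2204.12663, 2022.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[3] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Transactions on Signal Processing*, 2019.

[4] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

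[5] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," *NeurIPS*, 2022.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[8] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," *ICML*, 2020.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[10] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, 2019.

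[11] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, "No quantum speedup over gradient descent for non-smooth convex optimization," *ITCS*, 2021.

[12] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *American Journal of Mathematics*, 1987.

[13] E. H. Lieb and D. W. Robinson, "The finite group velocity of quantum spin systems," *Communications in Mathematical Physics*, 1972.

[14] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Transactions on Signal and Information Processing over Networks*, 2016.
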